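# Degree Barrier and Variate Counts for Polynomial Sampling Schemes of Elliptic and First-Bracket Hypo-elliptic Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Iguchi, Beskos and Graham base their inference for diffusions on sampling schemes of weak order two that are quadratic polynomials of Gaussian variates. We determine how far schemes of this kind can be taken. The Stochastic Differential Equation (SDE) has dimension $d$, has smooth coefficients with bounded derivatives, and is either elliptic or hypo-elliptic at the first bracket. Weak order is measured over a single step. We prove that no quadratic scheme has weak order three throughout this class, however many variates it uses. Every fixed degree $q\ge3$, in contrast, reaches every weak order $p$. For fixed $d$ and $q\ge3$, the least number of Gaussian variates per step that suffices for the whole class is of exact order $p^{d/q}$. Our schemes are explicit, have Lebesgue densities, and are also accurate in Hellinger distance. For each fixed degree, attainability of every order fails if the first-bracket condition is weakened to Hörmander's condition.

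## 1 Introduction

Likelihood-based inference for a diffusion usually begins with a numerical scheme that stands in for the unknown transition law. Let $B$ be a standard $d_R$-dimensional Brownian motion, $d_R\ge1$, and consider

$$
dX_t=\begin{bmatrix}dX_{R,t}\\ dX_{S,t}\end{bmatrix}
=\begin{bmatrix}V_{R,0}(X_t)\\ V_{S,0}(X_t)\end{bmatrix}dt+\sum_{k=1}^{d_R}\begin{bmatrix}V_{R,k}(X_t)\\ 0\end{bmatrix}dB_{k,t}.
\tag{1.1}
$$

The rough component $X_R$ has dimension $d_R$, the smooth component $X_S$ has dimension $d_S\ge0$, and $d=d_R+d_S$. Statistical parameters are held fixed and omitted from the notation.

Iguchi, Beskos and Graham (2022), henceforth IBG, ask three things of a scheme for (1.1): it should be explicit, have weak order two, and have a Lebesgue density. They meet these criteria with quadratic polynomials of Gaussian variates. They also note that their elliptic scheme needs $2d_R-1$ variates, against $2d_R$ in Milstein and Tretyakov (2021). This suggests our question. Which weak orders can a polynomial of degree $q$ in $N$ Gaussian variates attain?

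We recall the closest earlier work. A single Gaussian step cannot in general have weak order two when the noise is multiplicative; see Li et al. (2021). Weak Taylor schemes reach every order, but use iterated integrals of growing multiplicity (Kloeden and Platen, 1992). Following Cornish and Fisher (1938), Davie (2017) approximates laws that have an Edgeworth expansion by polynomials of a Gaussian vector. The degree again grows with the order. Alfonsi and Bally (2021) and Rey (2024) obtain every order from signed combinations of schemes, which are not transition laws. For order two, Busnot Laurent et al. (2026) reduce the random input to $d_R+1$ discrete variables. On the statistical side, Iguchi and Beskos (2023) extend the design condition of IBG to $n\Delta^p\to0$ by means of contrast functions rather than sampling schemes. We know of no earlier result on the trade-off between degree, order and number of variates.

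Our contributions, under conditions (H1)–(H2) below, are as follows.

**(a)** We identify an obstruction to weak order three for quadratic schemes. It is present for every elliptic SDE with a non-constant periodic diffusion matrix. The order of the IBG schemes is therefore the highest that their degree allows in general.

**(b)** For every $q\ge3$ and $p\ge2$ we construct an explicit scheme of degree at most $q$ and weak order $p$. It has a density and uses at most $C_{d,q}\,p^{d/q}$ variates.

**(c)** We prove a matching worst-case lower bound. For fixed $p$ and $q\ge3$, we also show that a number of variates linear in $d$ suffices if and only if $p\le q$.

**(d)** Under a moment condition, $n$ steps of our scheme are asymptotically indistinguishable from $n$ observations of the SDE when $n\Delta^p\to0$. For a stationary ergodic SDE whose invariant law charges the obstruction in (a), every quadratic scheme is distinguishable when $n\Delta^2\to\infty$.

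Section 2 gives the conditions and definitions. Section 3 constructs the schemes, Section 4 states the main results, and Section 5 concludes. The proofs are in the Supplementary Material.

**Notation.** We write $V_0,\dots,V_{d_R}$ for the vector fields in (1.1), $\hat V_0$ for the generator, and $X^x$ for the solution started at $x$. Set $a_R=\sum_{k\ge1}V_{R,k}V_{R,k}^\top$. For a step $\Delta\in(0,1]$, set
$$\varepsilon=\sqrt\Delta,\qquad \Lambda_\varepsilon=\mathrm{diag}(\varepsilon I_{d_R},\varepsilon^3I_{d_S}).$$
Multi-indices lie in $\mathbb N^d$, with $0\in\mathbb N$. The sum of the entries of $\alpha$ is $|\alpha|$, and $e_1,\dots,e_d$ are the unit vectors. The cumulants of a random vector $Y$ are $\kappa_\alpha(Y)$. The Hellinger distance is given by $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $d_{TV}\le d_H$ for probability measures. Distances between random variables refer to their laws.

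## 2 Polynomial sampling schemes

### 2.1 Basic assumptions

**(H1)** The fields $V_0,\dots,V_{d_R}$ are smooth, and their derivatives of each order $\ge1$ are bounded.

**(H2)** For every $x$, the matrix $a_R(x)$ is positive definite and $\Pi(x):=\partial_{x_R}V_{S,0}(x)$ has rank $d_S$.

Condition (H2) is ellipticity when $d_S=0$, and the first-bracket condition used by IBG otherwise. It forces $d_S\le d_R$. The matrix

$$
\Sigma(x)=\begin{bmatrix}a_R&\tfrac12a_R\Pi^\top\\ \tfrac12\Pi a_R&\tfrac13\Pi a_R\Pi^\top\end{bmatrix}(x)
$$

is positive definite, since the Schur complement of $a_R$ is $\frac1{12}\Pi a_R\Pi^\top$.

Put $\rho(x)=1+|x|+\|\Sigma(x)^{-1}\|$. We write $\mathcal O(\varepsilon^j)$ for a quantity bounded by $C\rho(x)^L\varepsilon^j$, with $C,L$ independent of $x$ and $\varepsilon$. For a Wiener functional, such a bound is required in every Malliavin–Sobolev norm, with $C,L$ depending on the norm. The plain symbols $O$ and $o$ have their usual meaning.

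### 2.2 The class of schemes

A **$(q,N)$-scheme** is a family
$$\bar X^x_\Delta=P_{x,\Delta}(Z),\qquad Z\sim\mathscr N(0,I_N),$$
where $P_{x,\Delta}:\mathbb R^N\to\mathbb R^d$ is a polynomial map of degree at most $q$. Its coefficients are measurable in $x$. They may otherwise depend in any way on $x$, $\Delta$ and the SDE.

The scheme has **weak order $p$ at $x$** if
$$\mathbb E\varphi(X^x_\Delta)-\mathbb E\varphi(\bar X^x_\Delta)=O(\Delta^{p+1}),\qquad\Delta\to0,$$
for every smooth $\varphi$ that, together with its derivatives, has polynomial growth. The accuracy criterion of IBG is the case $p=2$.

Given $(d_R,d_S)$, let $N^*(p,q)$ be the least $N$ such that every SDE satisfying (H1)–(H2) admits a $(q,N)$-scheme of weak order $p$ at every point. If there is no such $N$, set $N^*(p,q)=\infty$.

## 3 Small time cumulant expansion and construction

### 3.1 The standardised increment

Define
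$$Y=\Sigma(x)^{-1/2}\Lambda_\varepsilon^{-1}\big(X^x_\Delta-x-\Delta V_0(x)\big).$$
Call a family of $\mathbb R^d$-valued Wiener functionals, indexed by $(x,\varepsilon)$, **regular** if for every $J$ it has the form

$$
G+\sum_{1\le j<J}\varepsilon^jR_j+\mathcal O(\varepsilon^J).
\tag{3.1}
$$

Here $G\sim\mathscr N(0,I_d)$ lies in the first Wiener chaos, and $R_j=\mathcal O(1)$ lies in the sum of the chaoses of order at most $j+1$. Neither depends on $\varepsilon$.

**Lemma 3.1.** *Under (H1)–(H2), $Y$ has the law of a regular family. For any regular family, any $|\alpha|\ge2$ and any $J$,*
$$
\kappa_\alpha=\varepsilon^{|\alpha|-2}\Big\{\sum_{0\le j<J}\varepsilon^jk_{\alpha,j}(x)+\mathcal O(\varepsilon^J)\Big\},\qquad k_{\alpha,j}=\mathcal O(1).
\tag{3.2}
$$
*In the case of $Y$, the quantities $k_{\alpha,j}(x)$ and $\mathbb ER_j$ are polynomials in the entries of $\Sigma(x)^{-1/2}$ and in the fields $V_k$ and their derivatives at $x$.*

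From now on, $k_{\alpha,j}$ denotes the coefficients for $Y$.

### 3.2 Polynomials with prescribed cumulants

We shall use one Gaussian variate for each element of a set of multi-indices. A finite set $\mathcal A\subset\mathbb N^d\setminus\{0\}$ containing $e_1,\dots,e_d$ is **$(p,q)$-admissible** if the following hold.

**(A1)** Every $a\in\mathcal A$ can be written as $a=e_{i(a)}+a'+a''$ with $a',a''\in\mathcal A\cup\{0\}$.

**(A2)** Every $\alpha$ with $3\le|\alpha|\le p+1$ can be written as $\alpha=e_{j(\alpha)}+b_1(\alpha)+\dots+b_q(\alpha)$, with $b_l(\alpha)\in\mathcal A\cup\{0\}$ and $|b_l(\alpha)|<|\alpha|/2$.

**Lemma 3.2.** *Let $p\ge2$ and $q\ge3$.*

*(i) The set $\{a:1\le|a|\le\lceil p/q\rceil\}$ is admissible. This also holds for $p=q=2$.*

*(ii) There is an admissible set with at most $C_{d,q}\,p^{d/q}$ elements.*

Fix an admissible set and a choice of the decompositions in (A1)–(A2). For $c=(c_\alpha)_{3\le|\alpha|\le p+1}$, define $f_c:\mathbb R^{\mathcal A}\to\mathbb R^d$ through

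$$
t\cdot f_c(w)=\sum_{a\in\mathcal A}t_{i(a)}\,w_aw_{a'}w_{a''}+\sum_{3\le|\alpha|\le p+1}c_\alpha\,t_{j(\alpha)}\prod_{l=1}^qw_{b_l(\alpha)},\qquad t\in\mathbb R^d,
\tag{3.3}
$$

with the convention $w_0=1$. Then $f_c(0)=0$, and the linear part of $f_c$ is $(w_{e_1},\dots,w_{e_d})$. Its degree is at most $q$ when $q\ge3$. It is quadratic when $p=q=2$ and $\mathcal A=\{e_1,\dots,e_d\}$. Set
$$F_{c,\varepsilon}=\varepsilon^{-1}f_c(\varepsilon Z),\qquad Z\sim\mathscr N(0,I_{|\mathcal A|}).$$

The next result is the core of the construction. In the limit of small noise, the first sum in (3.3) makes the variable $w_a$ act as the monomial $t^a$ in the cumulant generating function. Each term of the second sum then controls one cumulant.

**Proposition 3.1.** *For $|\alpha|\ge2$, the function $T_\alpha(c,\varepsilon)=\varepsilon^{2-|\alpha|}\kappa_\alpha(F_{c,\varepsilon})$ is a polynomial in $(c,\varepsilon)$. For $3\le|\alpha|\le p+1$,*
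$$T_\alpha(c,0)=\alpha!\,c_\alpha+\text{a polynomial in }(c_\beta)_{|\beta|<|\alpha|}.$$
*Hence $c\mapsto(T_\alpha(c,0))_{3\le|\alpha|\le p+1}$ is a bijection with a polynomial inverse.*

### 3.3 The sampling scheme

For a symmetric $d\times d$ matrix $A$, put $\Gamma(A)=I+A+A^2$, which is always positive definite. Our scheme is

$$
\bar X^x_\Delta=x+\Delta V_0(x)+\Lambda_\varepsilon\Sigma(x)^{1/2}\bar Y,\qquad
\bar Y=\mu+\Gamma(A)\big(F_{c,\varepsilon}-\mathbb EF_{c,\varepsilon}\big).
\tag{3.4}
$$

We take $\mu=\sum_{j=1}^{2p}\varepsilon^j\mathbb ER_j$, with $R_j$ from the expansion of $Y$. It remains to choose $A$ and $c$.

The functions $\Psi_\alpha(A,c,\varepsilon)=\varepsilon^{2-|\alpha|}\kappa_\alpha(\bar Y)$, for $2\le|\alpha|\le p+1$, are polynomials. We seek $A=\sum_{j=0}^{2p}\varepsilon^jA^{(j)}$ and $c=\sum_{j=0}^{2p}\varepsilon^jc^{(j)}$ such that

$$
\Psi_\alpha(A,c,\varepsilon)\equiv\sum_{j=0}^{2p}\varepsilon^jk_{\alpha,j}(x)\pmod{\varepsilon^{2p+1}},\qquad 2\le|\alpha|\le p+1.
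\tag{3.5}
$$

At $\varepsilon=0$, the equations with $|\alpha|=2$ read $\Gamma(A^{(0)})^2=I$. We take $A^{(0)}=0$, and Proposition 3.1 then gives $c^{(0)}$.

At the point $(0,c^{(0)},0)$, the Jacobian of $\Psi$ in $(A,c)$ is triangular when the indices are ordered by $|\alpha|$. Its diagonal entries are the constants $2$ and $\alpha!$, so its inverse is polynomial in $c^{(0)}$. For $j\ge1$, the coefficient of $\varepsilon^j$ in (3.5) is a linear system for $(A^{(j)},c^{(j)})$ with this matrix.

Thus (3.5) is solved by back substitution. All the $A^{(j)}$ and $c^{(j)}$ are universal polynomials in the $k_{\alpha,j}(x)$, and in particular they are $\mathcal O(1)$.

**Remark 3.1.** For $d=1$, the set $\{1,2\}$ is $(6,3)$-admissible, with
$$f_c(w)=w_1+w_1w_2+c_3w_1^2+c_4w_1^3+c_5w_1^2w_2+c_6w_1w_2^2+c_7w_2^3.$$
By Theorem 4.2 below, a cubic in two Gaussian variates therefore gives weak order six. For $d=2$, five variates suffice. When $q\ge p$ one can take $N=d$, and the scheme is of the Cornish–Fisher type studied by Davie (2017). The new range is $q<p$.

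## 4 Analytic results

### 4.1 Quadratic schemes

For $v\in\mathbb R^{d_R}$, let $g_v=v^\top a_Rv$ and $\mathcal D_v=(a_Rv)\cdot\partial_{x_R}$. Define

$$
\omega_v=g_v\big\{2\mathcal D_v^2g_v+(\partial_{x_R}g_v)^\top a_R\,\partial_{x_R}g_v\big\}-3(\mathcal D_vg_v)^2,
$$

and the open set $\mathcal U=\{x:\omega_v(x)<0\text{ for some }v\}$. When $d_R=1$, direct calculation gives $\omega_1=2a_R^3\,\partial_{x_R}^2a_R$.

**Theorem 4.1 (Barrier at degree two).** *Assume (H1)–(H2). Consider any scheme of degree at most two, where the number of variates may depend on $x$ and $\Delta$.*

*(a) If $\omega_v(x)<0$, then*
$$\liminf_{\Delta\to0}\ \Delta^{-3}\max_{1\le k\le4}\Big|\mathbb E\big(v\cdot(X^x_{R,\Delta}-x_R)\big)^k-\mathbb E\big(v\cdot(\bar X^x_{R,\Delta}-x_R)\big)^k\Big|>0.$$

*(b) Every point of $\mathcal U$ has a neighbourhood on which $d_H(X^x_\Delta,\bar X^x_\Delta)\ge c\Delta$ for all $\Delta\le\Delta_0$. The constants $c,\Delta_0>0$ do not depend on the scheme.*

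*(c) Suppose that, for some $x_S$, the map $x_R\mapsto a_R(x_R,x_S)$ is non-constant. If it is $\mathbb Z^{d_R}$-periodic, or if $d_R=1$ and it is bounded, then $\mathcal U\ne\emptyset$.*

*In particular, $N^*(p,2)=\infty$ for every $p\ge3$.*

### 4.2 Schemes of degree three and above

**Theorem 4.2 (Every order at a fixed degree).** *Assume (H1)–(H2). Let $p\ge2$, $q\ge3$ and let $\mathcal A$ be admissible; or let $p=q=2$ and $\mathcal A=\{e_1,\dots,e_d\}$. Then (3.4) is a $(q,|\mathcal A|)$-scheme with the following properties.*

*(a) The law of $\bar X^x_\Delta$ has a Lebesgue density for all $x$ and $\Delta\in(0,1]$.*

*(b) For every test function as in Section 2.2, $\mathbb E\varphi(X^x_\Delta)-\mathbb E\varphi(\bar X^x_\Delta)=\mathcal O(\Delta^{p+1})$.*

*(c) $d_H(X^x_\Delta,\bar X^x_\Delta)=\mathcal O(\Delta^{p/2})$.*

For $p=q=2$, this meets the three criteria of IBG with $d$ variates. No polynomial scheme with fewer variates has a density.

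**Theorem 4.3 (Number of variates).** *Let $0\le d_S\le d_R$, $p\ge2$ and $q\ge3$. There are positive constants, depending only on their subscripts, such that*

$$
c_{d,q}\,p^{d/q}\le N^*(p,q)\le C_{d,q}\,p^{d/q},
\tag{4.1}
$$

$$
c_{p,q}\,d^{p/q}\le N^*(p,q)\le\binom{d+\lceil p/q\rceil}{d}-1.
\tag{4.2}
$$

As $d\to\infty$, the two sides of (4.2) have the same order whenever $q$ divides $p$. They also show that $N^*(p,q)=O(d)$ if and only if $p\le q$.

**Remark 4.1.** Hörmander's condition cannot replace (H2). Given $q$, take an even $k>q$ and
$$dX_R=dB,\qquad dX_S=\sin^k(X_R)\,dt.$$
This SDE satisfies (H1), and Hörmander's condition holds everywhere. Starting from $0$, the moments of $\Delta^{-k/2-1}X_{S,\Delta}$ converge to those of $\zeta=\int_0^1B_s^k\,ds$.

Suppose that a scheme of degree $q$ has weak order $r(k/2+1)$ at $0$, with $r$ even. Its rescaled moments of orders $2$ and $r$ have the same limits. Hypercontractivity (see the Supplementary Material) then gives $\|\zeta\|_r\le(r-1)^{q/2}\|\zeta\|_2$. Jensen's inequality gives $\zeta\ge(\int_0^1B_s\,ds)^k$, so $\|\zeta\|_r\ge c_kr^{k/2}$. These bounds are incompatible for large $r$.

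### 4.3 High-frequency observation regime

Let $t_i=i\Delta$, and let $\mathbb P_n$ be the law of $(X_{t_0},\dots,X_{t_n})$. Let $\bar{\mathbb P}_n$ be the law of the Markov chain that iterates a given scheme from the same initial distribution.

**Theorem 4.4.** *Assume (H1)–(H2).*

*(a) For the scheme of Theorem 4.2 there are constants $C,L$ such that, for all $n$ and $\Delta\le1$,*
$$d_H^2(\mathbb P_n,\bar{\mathbb P}_n)\le Cn\Delta^p\max_{i<n}\big(\mathbb E\rho(X_{t_i})^L\big)^{1/2}.$$
*Hence $d_{TV}(\mathbb P_n,\bar{\mathbb P}_n)\to0$ if $\sup_t\mathbb E\rho(X_t)^L<\infty$ and $n\Delta^p\to0$.*

*(b) Let $X$ be stationary and ergodic with invariant law $\nu$, and suppose $\nu(\mathcal U)>0$. If $\Delta\to0$ and $n\Delta^2\to\infty$, then $d_{TV}(\mathbb P_n,\bar{\mathbb P}_n)\to1$ for every scheme of degree at most two.*

Under both sets of assumptions, $n\Delta^2$ is thus the exact threshold for quadratic schemes, while cubic schemes reach $n\Delta^p$ for every $p$. Part (b) does not conflict with the design condition $n\Delta^3\to0$ of IBG. Their contrast relies on two conditional moments, rather than on the whole transition law.

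### 4.4 Low-frequency observation regime

Now fix an observation gap $\Delta>0$ and a starting point $x$. Data augmentation covers the gap with $M$ steps of size $\delta=\Delta/M\le1$.

**Corollary 4.1.** *Assume (H1)–(H2), and that $\|\Sigma(\cdot)^{-1}\|$ has polynomial growth. The law of $M$ steps of the scheme of Theorem 4.2 is within $CM^{-(p-1)/2}$, in total variation, of the law of $(X^x_\delta,X^x_{2\delta},\dots,X^x_\Delta)$.*

This is Theorem 4.4(a) with $(n,\Delta)$ replaced by $(M,\delta)$, since (H1) bounds all moments on $[0,\Delta]$. IBG prove a pointwise bias of order $M^{-2}$ for the end-point density of elliptic SDEs. Corollary 4.1 uses a weaker norm. It covers the whole imputed path, includes hypo-elliptic SDEs, and gives any power of $M$ with cubic polynomials.

## 5 Conclusions

Under (H1)–(H2), quadratic schemes stop at weak order two in general. One more degree removes the barrier, and the number of variates needed at degree $q\ge3$ grows exactly as $p^{d/q}$.

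The results have four limits.

- Weak order is the one-step notion used by IBG. Cancellation of errors between steps is not excluded.
- We count variates, not arithmetic. The polynomial (3.3) has on the order of $p^d$ terms.
- Theorem 4.1 gives no obstruction for additive noise.
- The exponent of $d$ in (4.2) is left open when $p>q$ and $q$ does not divide $p$.

# Supplementary Material

Section A proves the results of Section 3. Sections B–E prove Theorems 4.1–4.4, in that order. We use the following standard facts.

**Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $P$ of degree at most $q$ in Gaussian variables satisfies $\|P\|_r\le(r-1)^{q/2}\|P\|_2$ for $r\ge2$.

**Diagram formula** (Peccati and Taqqu, 2011, Chapter 7). The joint cumulant of $k\ge2$ multiple Wiener integrals of orders $n_1,\dots,n_k$ is a sum over connected multigraphs with these vertex degrees. It therefore vanishes unless $\sum_in_i\ge2(k-1)$.

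**Malliavin estimates** (Watanabe, 1987; Nualart, 2006, Chapters 1–2). The divergence operator is continuous between Malliavin–Sobolev spaces, with the loss of one derivative. Under (H1), the Sobolev norms of the solution on $[0,1]$ grow at most polynomially in $x$. Their bounds involve the fields only through their values at $0$ and the bounds on their derivatives.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

By Brownian scaling, $X^x_\Delta$ has the law at time one of the SDE with fields $\varepsilon^2V_0,\varepsilon V_1,\dots,\varepsilon V_{d_R}$. Take its Itô–Taylor expansion. An iterated integral with $m$ Brownian integrators and $l$ time integrators carries the factor $\varepsilon^{m+2l}$ and lies in the $m$-th chaos. Its coefficient is a polynomial in the fields and their derivatives at $x$.

The remainder after the terms of order below $\varepsilon^J$ is a finite sum of iterated integrals, each with a factor $\varepsilon^j$ for some $j\ge J$. Their integrands are smooth functions of the solution with derivatives of polynomial growth. The remainder is therefore $\mathcal O(\varepsilon^J)$.

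In the rough component, the coefficient of $\varepsilon^{j+1}$ has chaos order at most $j+1$. In the smooth component $l\ge1$, so the same holds for the coefficient of $\varepsilon^{j+3}$. After subtracting $x+\Delta V_0(x)$ and applying $\Lambda_\varepsilon^{-1}$, the leading term is
$$\Big(\sum_kV_{R,k}(x)B_{k,1},\ \ \Pi(x)\sum_kV_{R,k}(x)\int_0^1B_{k,s}\,ds\Big),$$
whose covariance is $\Sigma(x)$. This proves (3.1).

For any regular family, put $R_0=G$ and expand $\kappa_\alpha$ by multilinearity. Let $k=|\alpha|$. The term formed from $R_{j_1},\dots,R_{j_k}$ vanishes unless $\sum_i(j_i+1)\ge2(k-1)$, that is, unless $\sum_ij_i\ge k-2$. This gives (3.2) and the stated form of the coefficients. ∎

### A.2 Proof of Lemma 3.2

We use one observation in both parts. For $q\ge3$, any $u\in\mathbb N^d$ is a sum $u_1+\dots+u_q$ in $\mathbb N^d$ with
$$|u_l|\le\lceil|u|/q\rceil\le(|u|+2)/3.\tag{A.1}$$
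If $|u|\ge2$, the right side is smaller than $(|u|+1)/2$.

**Part (i).** For (A1), take $a'=a-e_i$ and $a''=0$, where $a_i\ge1$. For (A2), apply (A.1) to $u=\alpha-e_j$, where $\alpha_j\ge1$. When $p=q=2$, write $\alpha$ as a sum of three unit vectors.

**Part (ii).** We adapt the digit construction of thin additive bases due to Raikov (1937) and Stöhr (1937). Two changes are needed. The summands must be balanced, and the set must satisfy (A1).

*Step 1. The set.* Let $k_0=6d+8$, and let $\bar\ell$ be the least integer with $2^{\bar\ell}>p$. For $l\in\mathbb Z/q\mathbb Z$, let $D_l$ be the set of vectors each of whose coordinates is a sum of distinct powers $2^k$ with $k\equiv l$. Empty sums are allowed. Define
$$\mathcal A_0=\Big\{2^\ell u+v:\ 0\le\ell\le\bar\ell,\ \ u\in\{0,\dots,k_0-1\}^d,\ \ v\in\textstyle\bigcup_lD_l,\ \ \|v\|_\infty<2^\ell\Big\}.$$
Let $\mathcal A$ consist of the non-zero points of $\mathbb N^d$ within sup-distance one of $\mathcal A_0$. It contains the unit vectors, and
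$$|\mathcal A|\le3^dk_0^d\,q\sum_{\ell\le\bar\ell}2^{d\lceil\ell/q\rceil}\le C_{d,q}\,p^{d/q}.$$

*Step 2. Property (A1).* The set $\mathcal A_0$ is stable under the coordinatewise map $a\mapsto\lfloor a/2\rfloor$, because this map sends $D_l$ into $D_{l-1}$.

Let $a\in\mathcal A$ be within distance one of $a_0\in\mathcal A_0$, and put $b=\lfloor a_0/2\rfloor\in\mathcal A_0$. Choose $i$ with $a_i\ge1$. Every coordinate of $a-e_i-2b$ lies in $[-2,2]$. Hence
$$a'=\lfloor(a-e_i)/2\rfloor,\qquad a''=\lceil(a-e_i)/2\rceil$$
are within distance one of $b$. They belong to $\mathcal A\cup\{0\}$, and $a=e_i+a'+a''$.

*Step 3. Property (A2).* Choose $j$ with $\alpha_j\ge1$ and put $\gamma=\alpha-e_j$, so that $2\le|\gamma|\le p$. Let $\ell\ge0$ be least with $\|\gamma\|_\infty<2^\ell k_0$. Then $\ell\le\bar\ell$. Write $\gamma=2^\ell u+v$ with $u,v\in\mathbb N^d$ and $\|v\|_\infty<2^\ell$.

Split $u$ as in (A.1). Split $v=v_1+\dots+v_q$ with $v_l\in D_l$, according to its binary digits. The vectors $b_l=2^\ell u_l+v_l$ lie in $\mathcal A_0$ and sum to $\gamma$.

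If $\ell=0$, then $|b_l|<(|\gamma|+1)/2=|\alpha|/2$. If $\ell\ge1$, minimality of $\ell$ gives $|u|\ge3d+4$. Since $|v|<d2^\ell$,
$$2|b_l|-|\gamma|\le2^\ell\,\frac{4-|u|}3+|v|<0.$$
This proves (A2). ∎

### A.3 Proof of Proposition 3.1

*Step 1. Reduction to a critical value.* This step is the classical identification of the small noise limit with a stationary point. We include the argument.

Write $S(w)=t\cdot f_c(w)$, and let $\tilde B$ be a Brownian motion in $\mathbb R^{\mathcal A}$. As a formal power series in $t$, define
$$u(s,z)=\varepsilon^2\log\mathbb E\exp\{\varepsilon^{-2}S(z+\varepsilon\tilde B_s)\}.$$
The coefficient of $t^\alpha$ in $u(1,0)$ is $T_\alpha(c,\varepsilon)/\alpha!$. The heat equation for $\exp(u/\varepsilon^2)$ holds coefficientwise, and gives
$$\partial_su=\tfrac12|\nabla u|^2+\tfrac12\varepsilon^2\,\mathrm{tr}\,\nabla^2u,\qquad u(0,\cdot)=S.\tag{A.2}$$

The series $u$ has no constant term in $t$. The coefficient of $t^\alpha$ therefore solves a linear heat equation whose source involves only coefficients of lower degree. By induction and Duhamel's formula, it is a polynomial in $(s,z,c,\varepsilon^2)$. This proves the first assertion.

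At $\varepsilon=0$, the same induction shows that (A.2) has a unique formal solution without constant term. That solution is
$$S(z+sy)-\tfrac s2|y|^2,\qquad\text{where }y=\nabla S(z+sy).$$
Indeed, by stationarity in $y$, its gradient in $z$ is $y$ and its derivative in $s$ is $|y|^2/2$. The fixed point $y$ exists and is unique. This is because $S$ carries a factor of $t$, so the map defining $y$ is a contraction in the $t$-adic topology. Consequently
$$K_c(t):=\sum_\alpha T_\alpha(c,0)\frac{t^\alpha}{\alpha!}=S(y)-\tfrac12|y|^2,\qquad y=\nabla S(y).\tag{A.3}$$

*Step 2. The fixed point.* We claim that, for every value of $c$,
$$y_a=t^a+\text{terms of degree}>|a|,\qquad a\in\mathcal A.\tag{A.4}$$
The vectors $w$ of series of this form make up a non-empty closed set. It suffices to show that $w\mapsto\nabla S(w)$ preserves this set. Three kinds of terms in (3.3) contribute to $\partial S/\partial w_a$.

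- The term of the first sum indexed by $a$ contributes $t_{i(a)}w_{a'}w_{a''}$. This is $t^a$ plus terms of higher degree.
- A term of the first sum indexed by $b\ne a$ contributes only if $a\in\{b',b''\}$. Then $|b|>|a|$, and the contribution has degree at least $2|b|-|a|>|a|$.
- A term of the second sum contributes only if $a=b_l(\alpha)$ for some $l$. The contribution has degree at least $|\alpha|-|a|$, which exceeds $|a|$ by (A2).

This proves (A.4).

*Step 3. Triangularity.* Differentiate (A.3) in $c_\alpha$. By stationarity in $y$, and then by (A.4),
$$\frac{\partial K_c(t)}{\partial c_\alpha}=t_{j(\alpha)}\prod_{l=1}^qy_{b_l(\alpha)}=t^\alpha+\text{terms of degree}>|\alpha|.$$
Hence $\partial T_\beta(c,0)/\partial c_\alpha=\beta!\,\mathbf 1_{\alpha=\beta}$ for all $c$, whenever $|\alpha|\ge|\beta|$. This is the stated triangular form. ∎

## B Proof of Theorem 4.1

### B.1 Two cumulant calculations

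**Lemma B.1.** *A real polynomial of degree at most two in Gaussian variables satisfies $3\kappa_2\kappa_4\ge4\kappa_3^2$.*

This inequality is elementary and we claim no novelty for it. For related positivity results on sums of two chaoses, see Basse-O'Connor et al. (2025).

*Proof.* After a rotation, the polynomial is a constant plus a sum of independent terms $bZ+\lambda Z^2$. For one such term,
$$\kappa_2=b^2+2\lambda^2,\qquad\kappa_3=6b^2\lambda+8\lambda^3,\qquad\kappa_4=48\lambda^2(b^2+\lambda^2).$$
Thus $3\kappa_2\kappa_4-4\kappa_3^2=\lambda^4(48b^2+32\lambda^2)\ge0$. Cumulants add over independent terms, and the Cauchy–Schwarz inequality completes the proof. ∎

**Lemma B.2.** *Locally uniformly in $x$, the cumulants of $v\cdot X^x_{R,\Delta}$ satisfy $\kappa_k=O(\Delta^{k-1})$ for $k=2,3,4$, and*
$$3\kappa_2\kappa_4-4\kappa_3^2=3\omega_v(x)\Delta^4+O(\Delta^5).$$

*Proof.* Put $\langle f,h\rangle_a=(\partial_{x_R}f)^\top a_R\,\partial_{x_R}h$. By Dynkin's formula, moments at time $s$ have the asymptotic series obtained by applying $\sum_js^j\hat V_0^j/j!$, locally uniformly in $x$. The asymptotic series $K_k$ of $\kappa_k$ is therefore given by the formal identity
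$$u:=\sum_{k\ge1}\frac{\tau^k}{k!}K_k=\log\big(e^{s\hat V_0}e^{\tau v\cdot x_R}\big).$$
Since $\partial_su=\hat V_0u+\frac12\langle u,u\rangle_a$, we have
$$\partial_sK_k=\hat V_0K_k+\frac12\sum_{j=1}^{k-1}\binom kj\langle K_j,K_{k-j}\rangle_a.$$
At $s=0$, $K_1=v\cdot x_R$ and $K_k=0$ for $k\ge2$. Solving in turn gives
$$K_2=sg_v+O(s^2),\qquad K_3=\tfrac32s^2\mathcal D_vg_v+O(s^3),$$
$$K_4=s^3\big\{2\mathcal D_v^2g_v+\langle g_v,g_v\rangle_a\big\}+O(s^4).$$
Substitution proves the lemma. ∎

### B.2 Proof of (a) and (b)

Suppose that (a) fails. Along some sequence $\Delta\to0$, the first four moments, and hence the first four cumulants, agree up to $o(\Delta^3)$. By Lemma B.2, the scheme then satisfies
$$3\kappa_2\kappa_4-4\kappa_3^2=3\omega_v(x)\Delta^4+o(\Delta^4)<0.$$
This contradicts Lemma B.1.

For (b), take $v$ and a closed ball on which $\omega_v<0$. For $x$ in this ball, put $\xi=v\cdot(X^x_{R,\Delta}-x_R)/\varepsilon$, and define $\bar\xi$ in the same way from the scheme. Each moment of $\xi$ is bounded uniformly in $x$ and $\Delta$. Write $h=d_H(X^x_\Delta,\bar X^x_\Delta)$. We may assume $h\le10^{-3}$.

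We first bound the moments of $\bar\xi$. Choose $R$ with $\mathbb P(|\xi|>R)\le10^{-3}$ uniformly. Then $\mathbb P(|\bar\xi|>R)\le2\cdot10^{-3}$. Unless $\bar\xi=0$, hypercontractivity and the Paley–Zygmund inequality give
$$\mathbb P\big(\bar\xi^2>\tfrac12\mathbb E\bar\xi^2\big)\ge\tfrac1{324}>2\cdot10^{-3}.$$
Hence $\mathbb E\bar\xi^2\le2R^2$. By hypercontractivity, each moment of $\bar\xi$ is bounded by a constant independent of the scheme.

The Cauchy–Schwarz inequality now gives, for $k\le4$,
$$|\mathbb E\xi^k-\mathbb E\bar\xi^k|\le h\,(2\mathbb E\xi^{2k}+2\mathbb E\bar\xi^{2k})^{1/2}\le Ch.$$
The quantity $3\kappa_2\kappa_4-4\kappa_3^2$ is a polynomial in the first four moments. It equals $3\omega_v(x)\Delta+O(\Delta^2)$ for $\xi$, and it is non-negative for $\bar\xi$. Therefore $h\ge c\Delta$ for small $\Delta$. ∎

### B.3 Proof of (c)

Fix $x_S$ and suppose that $\mathcal U$ is empty. If $d_R=1$, then $a_R$ is convex in $x_R$, so it is constant if it is bounded.

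In the periodic case, put $m(v)=\max_{x_R}g_v$ and $\eta=m(v)-g_v$. The function $\eta$ is non-negative and has a bounded Hessian, so $|\partial_{x_R}\eta|^2\le C\eta$. The inequality $\omega_v\ge0$ then yields $\mathcal D_v^2\eta\le C'\eta$.

Follow the flow $\dot x_R=a_Rv$ from a maximiser of $g_v$. Along it,
$$\eta(0)=\eta'(0)=0,\qquad\eta\ge0,\qquad\eta''\le C'\eta.$$
Gronwall's lemma gives $\eta\equiv0$. The forward orbit thus consists of maximisers.

The function $m$ is strongly convex, since $a_R(\cdot,x_S)$ is uniformly positive definite. In particular, it is differentiable at almost every $v$. At such a $v$, every maximiser satisfies $2a_Rv=\nabla m(v)$. The orbit is then a half-line with direction $\nabla m(v)$.

By strong convexity, $\nabla m$ has a Lipschitz inverse on its range, so the preimage of a null set is null. For almost every $v$, the coordinates of $\nabla m(v)$ are therefore rationally independent. By Kronecker's theorem the half-line is dense modulo $\mathbb Z^{d_R}$, and $g_v$ is constant in $x_R$. As this holds for almost every $v$, the map $a_R(\cdot,x_S)$ is constant. This proves (c).

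For the last assertion of the theorem, take $V_{R,k}=(2+\sin x_1)e_k$ and $V_{R,0}=0$, and let $V_{S,0}$ be the first $d_S$ coordinates of $x_R$. Then apply (c) and (a). ∎

## C Proof of Theorem 4.2

### C.1 Proof of (a) and (b)

The Jacobian of $Z\mapsto\bar Y$ in the variables $(Z_{e_1},\dots,Z_{e_d})$ equals $\Gamma(A)$ at $Z=0$. Its determinant is therefore a non-zero polynomial. The map is a submersion outside a Lebesgue null set, which proves (a).

The family $\bar Y$ is regular. Indeed, it is a polynomial in $\varepsilon$ with constant term $(Z_{e_1},\dots,Z_{e_d})$, and its coefficient of $\varepsilon^j$ is $\mathcal O(1)$ and has degree at most $j+1$ in $Z$.

By (3.5) and the choice of $\mu$, the cumulants of $Y$ and $\bar Y$ of order at most $p+1$ differ by $\mathcal O(\varepsilon^{2p+1})$. For $|\alpha|\ge p+2$, Lemma 3.1 shows that both cumulants are $\mathcal O(\varepsilon^p)$. Hence

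$$
\kappa_\alpha(Y)-\kappa_\alpha(\bar Y)=\mathcal O\big(\varepsilon^{\max\{p,\ 2p+2-|\alpha|\}}\big),\qquad\alpha\ne0.
\tag{C.1}
$$

The entries of $\Lambda_\varepsilon\Sigma^{1/2}$ are $\mathcal O(\varepsilon)$. So every cumulant, and hence every moment, of $\Lambda_\varepsilon\Sigma^{1/2}Y$ and $\Lambda_\varepsilon\Sigma^{1/2}\bar Y$ agrees up to $\mathcal O(\varepsilon^{2p+2})$. Both vectors are $\mathcal O(\varepsilon)$ in every $L^r$. A Taylor expansion of $\varphi$ of order $2p+1$ about $x+\Delta V_0(x)$ proves (b). ∎

### C.2 An Edgeworth expansion

Let $\phi$ be the standard Gaussian density on $\mathbb R^d$. The next lemma follows the method of Watanabe (1987), with a localisation in the manner of Yoshida (1992). The localisation means that we need no non-degeneracy of the scheme in the Malliavin sense.

**Lemma C.1.** *Let $Y$ be a regular family and $J\ge1$. There is a polynomial $Q$ of degree at most $3J$ such that the coefficients of $Q-1$ are $\mathcal O(\varepsilon)$ and, for every $r$,*
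$$\int(1+|y|)^r\,\big|\mathbb P(Y\in dy)-Q(y)\phi(y)\,dy\big|=\mathcal O(\varepsilon^J).$$

*Proof.* Put $W=Y-G=\mathcal O(\varepsilon)$, and let $D$ be the Malliavin derivative. Take a smooth $\psi$ equal to one on $[0,\frac18]$ and to zero on $[\frac14,\infty)$. Set $\chi=\psi(\|DW\|^2)$. Then $1-\chi=\mathcal O(\varepsilon^J)$, because $(1-\psi(u))/u^J$ is smooth and bounded with bounded derivatives.

On the event $\{\|DW\|^2\le\frac14\}$, the Malliavin matrix $\sigma_s$ of $G+sW$ satisfies $\sigma_s\ge I/4$ for all $s\in[0,1]$. On this event,
$$\sigma_s^{-1}=\vartheta(\det\sigma_s)\,\mathrm{adj}(\sigma_s),$$
where $\vartheta$ is a fixed function in $C_b^\infty$ with $\vartheta(u)=1/u$ for $u\ge4^{-d}$. We use the right side in Malliavin's integration by parts formula. This is legitimate at every iteration, since each term carries a factor $\psi^{(k)}(\|DW\|^2)$. By continuity of the divergence,

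$$
\mathbb E[\partial^\alpha\varphi(G+sW)\,W^\alpha\chi]=\mathbb E[\varphi(G+sW)H_{\alpha,s}],\qquad\sup_s\|H_{\alpha,s}\|_2=\mathcal O(\varepsilon^{|\alpha|}).
\tag{C.2}
$$

Let $\varphi\in C_c^\infty$ satisfy $|\varphi(y)|\le(1+|y|)^r$. Apply Taylor's formula, and bound its remainder by (C.2) with $|\alpha|=J$. Uniformly over such $\varphi$,
$$\mathbb E\varphi(Y)=\sum_{|\alpha|<J}\frac1{\alpha!}\,\mathbb E[\partial^\alpha\varphi(G)\,W^\alpha\chi]+\mathcal O(\varepsilon^J).$$

Let $U_\alpha$ be the expansion of $W^\alpha$ truncated before $\varepsilon^J$. Then $W^\alpha\chi=U_\alpha+\mathcal O(\varepsilon^J)$. Integration by parts with respect to $G$ shows that this remainder contributes $\mathcal O(\varepsilon^J)$, again uniformly in $\varphi$.

The functional $U_\alpha$ has chaos order at most $2J$. So $\mathbb E[U_\alpha\mid G]=u_\alpha(G)$ for a polynomial $u_\alpha$ of degree at most $2J$, whose coefficients are $\mathcal O(\varepsilon^{|\alpha|})$. Also $u_0=1$. Define $Q$ by
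$$Q\phi=\sum_{|\alpha|<J}\frac{(-\partial)^\alpha(u_\alpha\phi)}{\alpha!},$$
and take the supremum over $\varphi$. ∎

### C.3 Proof of (c)

Apply Lemma C.1 with $J=2p$ to $Y$ and $\bar Y$, obtaining polynomials $Q$ and $\bar Q$. By (C.1), all moments of $Y$ and $\bar Y$ agree up to $\mathcal O(\varepsilon^p)$. The coefficients of a polynomial $Q$ of degree at most $6p$ are fixed linear functions of the moments of $Q\phi$ of order at most $6p$. Hence the coefficients of $Q-\bar Q$ are $\mathcal O(\varepsilon^p)$.

Separating the cases $Q\ge\frac12$ and $Q<\frac12$ gives the pointwise bound
$$\big(\sqrt{|Q|}-\sqrt{|\bar Q|}\big)^2\le2(Q-\bar Q)^2+|Q-\bar Q|\,|2(Q-1)|^p.$$
Therefore $d_H^2(|Q|\phi,|\bar Q|\phi)=\mathcal O(\varepsilon^{2p})$.

The squared Hellinger distance between positive measures is at most the variation norm of their difference. Lemma C.1 thus gives $d_H^2(\mathrm{Law}(Y),|Q|\phi)=\mathcal O(\varepsilon^{2p})$, and likewise for $\bar Y$. By the triangle inequality, $d_H(Y,\bar Y)=\mathcal O(\varepsilon^p)$. The invertible affine map in (3.4) preserves this distance. ∎

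## D Proof of Theorem 4.3

The upper bounds follow from Theorem 4.2 and Lemma 3.2. For the lower bounds, let $N=N^*(p,q)$. We have $N\ge1$, since a deterministic scheme has zero variance.

*Step 1. A family of solvable SDEs.* Let $\Pi_0$ be the projection of $\mathbb R^{d_R}$ onto its first $d_S$ coordinates, and put
$$\Xi_t=\Big(B_t,\ \Pi_0\int_0^tB_s\,ds\Big).$$
Let $f_0:\mathbb R^d\to\mathbb R^{d_R}$ be a polynomial without constant or linear terms. Multiply it by a smooth cut-off with values in $[0,1]$ that equals one near $0$. If the cut-off is scaled to a small enough ball, the product $f$ satisfies $\sup\|\nabla f\|\le\frac12$.

Then $\Phi(x)=(x_R+f(x),x_S)$ is a diffeomorphism, equal to the identity outside a compact set. By Itô's formula, $X=\Phi(\Xi)$ solves an SDE of the form (1.1) that satisfies (H1). Its matrix of rough diffusion fields is $(I+\partial_{x_R}f)\circ\Phi^{-1}$, which is invertible. The product of $\Pi$ with this matrix is $\Pi_0$. So (H2) holds as well.

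Starting from $0$,

$$
\Lambda_\varepsilon^{-1}X^0_\Delta\overset{\text{law}}=\Xi_1+\big(f_\varepsilon(\Xi_1),0\big),\qquad f_\varepsilon(y)=\varepsilon^{-1}f(\Lambda_\varepsilon y).
\tag{D.1}
$$

*Step 2. A counting principle.* Fix polynomials $\psi_1,\dots,\psi_k$ on $\mathbb R^m$ and exponents $s_1,\dots,s_k$. Suppose that for every $u\in\mathbb R^k$ there are polynomial maps $P_\varepsilon:\mathbb R^N\to\mathbb R^m$ of degree at most $q$ with
$$\mathbb E\psi_i(P_\varepsilon(Z))=\varepsilon^{s_i}(u_i+o(1)),\qquad1\le i\le k.$$
We claim that
$$m\binom{N+q}q\ge k.\tag{D.2}$$

The $k$ expectations are fixed polynomials in the $m\binom{N+q}q$ coefficients of $P_\varepsilon$. If (D.2) fails, they are algebraically dependent. Some non-zero polynomial $\Upsilon$, independent of $u$ and $\varepsilon$, then vanishes on them. Collect the lowest power of $\varepsilon$ to write
$$\Upsilon(\varepsilon^{s_1}u_1,\dots,\varepsilon^{s_k}u_k)=\varepsilon^s\big(\Upsilon_0(u)+o(1)\big),$$
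locally uniformly in $u$, with $\Upsilon_0$ a non-zero polynomial. The hypothesis forces $\Upsilon_0(u)=0$ for every $u$, a contradiction.

*Step 3. The lower bound in (4.1).* It suffices to treat $p\ge13$. Put $r=\lfloor(p-1)/4\rfloor\ge3$. Give $\beta\in\mathbb N^d$ the weight $w(\beta)=|\beta_R|+3|\beta_S|$, and let
$$\mathcal B=\{\beta:r<w(\beta)\le2r\}.$$
If $\beta_2,\dots,\beta_d\le r/(3d)$, there are $r$ choices of $\beta_1$ that put $\beta$ in $\mathcal B$. Hence $|\mathcal B|\ge r(r/3d)^{d-1}$. Every $\beta\in\mathcal B$ has $2\le|\beta|\le2r$.

For $u\in\mathbb R^{\mathcal B}$, apply Step 1 with
$$f_0(x)=e_1\sum_{\beta\in\mathcal B}u_\beta\,\frac{x^\beta}{\beta!}.$$
Then $f_\varepsilon(\Xi_1)=O(\varepsilon^r)$ in every Lebesgue norm.

Let $\pi$ be the Gaussian density of $\Xi_1$, and let $\mathcal H_\beta=(-\partial)^\beta\pi/\pi$. Choose a polynomial $\psi_\beta$ of degree $|\beta|+1$ with $\partial_1\psi_\beta=\mathcal H_\beta$ and $\mathbb E\psi_\beta(\Xi_1)=0$. Write $f^1$ for the first coordinate of $f$. By (D.1), Taylor's formula and integration by parts,

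$$
\begin{aligned}
\mathbb E\psi_\beta(\Lambda_\varepsilon^{-1}X^0_\Delta)
&=\mathbb E[\mathcal H_\beta(\Xi_1)f^1_\varepsilon(\Xi_1)]+O(\varepsilon^{2r})\\
&=\varepsilon^{w(\beta)-1}\,\mathbb E[(\partial^\beta f^1)(\Lambda_\varepsilon\Xi_1)]+O(\varepsilon^{2r})\\
&=\varepsilon^{w(\beta)-1}\big(u_\beta+o(1)\big).
\end{aligned}
$$

The last line uses $w(\beta)-1<2r$.

Take a $(q,N)$-scheme of weak order $p$ at $0$ for this SDE. The function $\psi_\beta(\Lambda_\varepsilon^{-1}\cdot)$ is a combination of fixed monomials with coefficients $O(\varepsilon^{-3(2r+1)})$. Replacing $X^0_\Delta$ by $\bar X^0_\Delta$ therefore changes the expectation by
$$O(\varepsilon^{2p+2-3(2r+1)})=O(\varepsilon^{2r+1}).$$
So Step 2 applies to $P_\varepsilon(Z)=\Lambda_\varepsilon^{-1}\bar X^0_\Delta$, and gives $d\binom{N+q}q\ge|\mathcal B|\ge c_dp^d$. Since $\binom{N+q}q\le(2N)^q$, the lower bound in (4.1) follows.

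*Step 4. The lower bound in (4.2).* Now let $\alpha$ range over the elements of $\mathbb N^{d_R}$ with $|\alpha|=p+1$. Apply Step 1 with
$$f_0=\nabla U(x_R),\qquad U(x_R)=\frac1{p+1}\sum_\alpha u_\alpha\frac{x_R^\alpha}{\alpha!}.$$
Then $\varepsilon^{1-p}f_\varepsilon(\Xi_1)\to\nabla U(B_1)$ in every Lebesgue norm.

Let $\mathrm{He}_\alpha$ be the standard Hermite polynomials, for which $\partial_i\mathrm{He}_\alpha=\alpha_i\mathrm{He}_{\alpha-e_i}$. Since $p\ge2$, Taylor's formula gives
$$\varepsilon^{1-p}\,\mathbb E\,\mathrm{He}_\alpha(\varepsilon^{-1}X^0_{R,\Delta})\longrightarrow\sum_i\alpha_i\,\mathbb E[\mathrm{He}_{\alpha-e_i}(B_1)\,\partial_iU(B_1)]=u_\alpha.$$

A scheme of weak order $p$ changes $\mathbb E\,\mathrm{He}_\alpha(\varepsilon^{-1}X^0_{R,\Delta})$ by $O(\varepsilon^{2p+2-(p+1)})=o(\varepsilon^{p-1})$. Step 2, applied to the rough component, yields
$$d_R\binom{N+q}q\ge\binom{d_R+p}{p+1}\ge\frac{d_R^{p+1}}{(p+1)!}.$$
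As $d_R\ge d/2$, the lower bound in (4.2) follows. ∎

## E Proof of Theorem 4.4

Write $h(x)=d_H(X^x_\Delta,\bar X^x_\Delta)$. Let $\ell(x,y)$ be a jointly measurable density, with respect to the true kernel, of the absolutely continuous part of the scheme's kernel. Put
$$\mathcal L_i=\prod_{j=1}^i\ell(X_{t_{j-1}},X_{t_j}),\qquad\mathcal L_0=1.$$
Under the law of the diffusion, $\mathbb E\mathcal L_i\le1$ and

$$
\mathbb E\big[\sqrt{\mathcal L_i}\,\big|\,X_{t_0},\dots,X_{t_{i-1}}\big]=\sqrt{\mathcal L_{i-1}}\,\big(1-\tfrac12h(X_{t_{i-1}})^2\big).
\tag{E.1}
$$

**Part (a).** Summing (E.1) and using the Cauchy–Schwarz inequality,
$$d_H^2(\mathbb P_n,\bar{\mathbb P}_n)=2\big(1-\mathbb E\sqrt{\mathcal L_n}\big)=\sum_{i<n}\mathbb E\big[\sqrt{\mathcal L_i}\,h(X_{t_i})^2\big]\le\sum_{i<n}\big(\mathbb Eh(X_{t_i})^4\big)^{1/2}.$$
Theorem 4.2(c) completes the proof.

**Part (b).** By Theorem 4.1(b), there is a continuous function $\chi$ with values in $[0,1]$ and $\nu(\chi)>0$ such that $h^2\ge2c\Delta^2\chi$ for small $\Delta$. By (E.1),
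$$\mathbb E\Big[\sqrt{\mathcal L_n}\,\exp\Big(c\Delta^2\sum_{i<n}\chi(X_{t_i})\Big)\Big]\le1.$$

By stationarity, $n^{-1}\sum_{i<n}\chi(X_{t_i})$ differs in $L^1$ from the time average of $\chi(X)$ over $[0,n\Delta]$ by at most $\sup_{s\le\Delta}\mathbb E|\chi(X_s)-\chi(X_0)|$. This tends to zero. Since $n\Delta\to\infty$, the ergodic theorem shows that the sample average converges to $\nu(\chi)>0$ in probability.

As $n\Delta^2\to\infty$, it follows that $\mathcal L_n\to0$ in probability. Hence $d_{TV}(\mathbb P_n,\bar{\mathbb P}_n)=1-\mathbb E(1\wedge\mathcal L_n)\to1$. ∎

## References

Alfonsi, A. and Bally, V. (2021) A generic construction for high order approximation schemes of semigroups using random grids. *Numer. Math.*, **148**.

Basse-O'Connor, A., Kramer-Bang, D. and Svendsen, C. (2025) Fourth-moment theorems for sums of multiple integrals. arXiv:2502.03596.

Busnot Laurent, A., Debrabant, K. and Kværnø, A. (2026) Derivation of optimal stochastic Runge–Kutta methods with exotic and decorated Butcher series for the weak integration of stochastic dynamics. arXiv:2603.24255.

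Cornish, E. A. and Fisher, R. A. (1938) Moments and cumulants in the specification of distributions. *Rev. Inst. Int. Statist.*, **5**.

Davie, A. M. (2017) Polynomial perturbations of normal distributions. Preprint, University of Edinburgh.

Iguchi, Y. and Beskos, A. (2023) Parameter inference for hypo-elliptic diffusions under a weak design condition. arXiv:2312.04444.

Iguchi, Y., Beskos, A. and Graham, M. (2022) Parameter estimation with increased precision for elliptic and hypo-elliptic diffusions. arXiv:2211.16384.

Janson, S. (1997) *Gaussian Hilbert Spaces*. Cambridge University Press.

Kloeden, P. E. and Platen, E. (1992) *Numerical Solution of Stochastic Differential Equations*. Springer.

Li, L., Lu, J., Mattingly, J. C. and Wang, L. (2021) Numerical methods for stochastic differential equations based on Gaussian mixture. *Commun. Math. Sci.*, **19**.

Milstein, G. N. and Tretyakov, M. V. (2021) *Stochastic Numerics for Mathematical Physics*, 2nd edn. Springer.

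Nualart, D. (2006) *The Malliavin Calculus and Related Topics*, 2nd edn. Springer.

Peccati, G. and Taqqu, M. S. (2011) *Wiener Chaos: Moments, Cumulants and Diagrams*. Springer.

Raikov, D. (1937) Über die Basen der natürlichen Zahlenreihe. *Mat. Sbornik*, **2**(44).

Rey, C. (2024) High order weak approximation of stochastic differential equations for bounded and measurable test functions. arXiv:2403.17596.

Stöhr, A. (1937) Eine Basis h-ter Ordnung für die Menge aller natürlichen Zahlen. *Math. Z.*, **42**.

Watanabe, S. (1987) Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels. *Ann. Probab.*, **15**, 1–39.

Yoshida, N. (1992) Asymptotic expansions of maximum likelihood estimators for small diffusions via the theory of Malliavin–Watanabe. *Probab. Theory Related Fields*, **92**.
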